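# Superlinear Distributed Optimization with Equality and Inequality Coupling Constraints for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Qian, Lin and Shamash state a non-ergodic $O(1/N)$ rate for distributed optimization with nonsmooth strongly convex costs, affine equality couplings and nonlinear inequality couplings. We keep their assumptions and their local subproblem, and design an algorithm with two guarantees. On every instance, its non-ergodic optimality and feasibility errors are $O(1/N^2)$ after $N$ rounds. For almost every right-hand side of the coupling constraints, it converges superlinearly: it eventually returns exactly feasible points with optimality error at most $N^{-(1-o(1))N/\tau}$, where $\tau$ is the number of rounds needed for a network-wide sum. We also prove that, on every graph of diameter $D$, no black-box algorithm can guarantee an error below $N^{-(1+o(1))N/D}$ for almost every right-hand side. The exponent is therefore optimal, including its constant when $\tau=D$.

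## I. Introduction

In a coupling-constraint problem (CCP), the agents of a network have private costs and decisions but draw on common resources. Economic dispatch is the standard example. An equality balances generation against demand, and inequalities limit quantities such as emissions. The demand and the limits form the right-hand side of the constraints, which changes from one dispatch to the next.

For nonlinear couplings, asymptotic convergence is proved in [2], and an ergodic $O(1/N)$ rate in [3]. For strongly convex costs, Qiu, Qian, Lin and Shamash [1, Theorem 1] state a non-ergodic bound $O(1/N^2)+O(1/N)$ on the optimality and feasibility errors at a preset horizon $N$. A dual $O(1/N)$ rate on time-varying digraphs is given in [4].

Faster rates are available by other means. An ergodic $O(1/N^2)$ rate is proved in [5] for the related consensus problem with private constraints. Applied to the dual of the CCP, the gradient-norm technique of [6] gives this order without averaging, and the order is optimal when the dimension may grow with $N$ [7]. Smooth strongly convex costs with affine couplings admit optimal linear rates [8], [9]. In fixed dimension, dual cutting-plane methods converge linearly without smoothness, with an exponent that deteriorates with the number of constraints [10], [11].

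The superlinear rates known to us require more regularity than [1] assumes, such as smooth data and a nondegenerate solution [12], semismoothness [13], or control of the variation of the Hessian [14]. It is also known that almost every linear perturbation of a smooth or convex problem is nondegenerate [15], [16], but those results do not supply a superlinear rate.

This paper shows that the assumptions of [1] already permit superlinear convergence for almost every right-hand side, and determines the best possible rate. An exactly feasible $\varepsilon$-optimal point is reached within

$$(1+o(1))\,\tau\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$

rounds. The leading term involves no dimension and no condition number, and it is of smaller order than the $\ln(1/\varepsilon)$ of a linear rate. The result is asymptotic, with an onset that depends on the instance. On every instance, and at every round, the same algorithm also has a non-ergodic $O(1/N^2)$ bound.

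Several tools are borrowed. We use Robinson's normal map [17], and the classical devices of Steffensen and Shamanskii of taking residual-sized differences and reusing a Jacobian (see [18]). Proposition 3 is a square-function estimate of the kind due to Stein and Zygmund [19] and Dorronsoro [20]. The $O(1/N^2)$ safeguard is the accumulative regularization of [6]. Our contributions are the conversion of the square-function estimate into a convergence rate, through Newton steps on randomly shifted lattices, and the matching lower bound.

Section II states the problem and Section III constructs the algorithm. Section IV proves its rates, Section V proves the lower bound, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_Y$ for projection onto $Y$, and $[\cdot]_+$ for the positive part. The coordinate vectors are $e_1,\dots,e_k$, the pseudoinverse of $J$ is $J^\dagger$, and the Jacobian of $\Phi$ is $\Phi'$. "Almost every" refers to Lebesgue measure.

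## II. Problem Formulation

Let $n\ge2$ agents communicate over a connected undirected graph of diameter $D$. Agent $i$ holds a set $X_i\subseteq\mathbb R^p$, a cost $f_i$, and a map

$$c_i(x_i)=(B_ix_i-b_i,\ h_i(x_i))\in\mathbb R^d\times\mathbb R^m .$$

Put $k=d+m$, $X=X_1\times\dots\times X_n$, $Y=\mathbb R^d\times\mathbb R^m_+$ and $Y^\circ=\{0\}\times(-\mathbb R^m_+)$. For a right-hand side $u\in\mathbb R^k$, the CCP is

$$\min_{x\in X}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad c(x):=\sum_{i=1}^n c_i(x_i)-u\in Y^\circ. \tag{1}$$

This is the problem of [1], since one agent can absorb $u$ into its data. Writing $c=(c_{\rm E},c_{\rm I})$, we measure infeasibility as in [1], by $\operatorname{viol}(x)=\|c_{\rm E}(x)\|+\|[c_{\rm I}(x)]_+\|$.

**Assumption 1.** Each $f_i$ is finite, lower semicontinuous and $\mu_f$-strongly convex on $X_i$. Each $h_i$ has convex components and is $l_h$-Lipschitz on $X_i$.

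**Assumption 2.** Each $X_i$ is compact and convex, and some $x$ in the relative interior of $X$ satisfies $c_{\rm E}(x)=0$ and $c_{\rm I}(x)<0$.

These are the assumptions of [1], with finiteness and lower semicontinuity made explicit. Let $\mathcal U$ be the set of $u$ for which Assumption 2 holds. It is open provided that $\{\sum_iB_ix_i:x\in X\}$ has an interior point, which can always be arranged by deleting redundant equalities.

In one *round*, each agent solves at most one local subproblem, (2) below, and then exchanges messages with its neighbors. Let $\tau$ be the number of rounds used to give all agents the sum of $n$ local vectors in $\mathbb R^k$.

One vector per link and direction suffices for $\tau\le2D$. On a breadth-first spanning tree, each agent repeatedly sends each neighbor its own vector plus the latest messages from its other tree neighbors. The sum is known everywhere after as many rounds as the diameter of the tree. We have $\tau=D$ if the graph is a tree, or if the agents may forward the individual vectors.

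## III. Algorithm Development

We first turn the dual of (1) into a Lipschitz equation in which $u$ is an additive constant. We then solve this equation by a safeguarded Newton-type method.

### A. Dual Problem

For $y\in Y$, the *response* of agent $i$ is

$$x_i(y)=\operatorname*{argmin}_{x_i\in X_i}\{f_i(x_i)+\langle y,c_i(x_i)\rangle\}. \tag{2}$$

The dual problem is to minimize $G(y)=-f(x(y))-\langle y,c(x(y))\rangle$ over $Y$. By Slater's condition it has a solution $y^*$, the point $x^*=x(y^*)$ is the unique solution of (1), and $f^*:=f(x^*)=-G(y^*)$. Set

$$R=\|y^*\|,\qquad l_i=\frac{\|B_i\|^2+l_h^2}{\mu_f},\qquad L=\sum_{i=1}^n l_i .$$

The normal map of the dual problem is

$$\Phi(z)=z-P_Yz-\tfrac1L\,c(x(P_Yz)),\qquad z\in\mathbb R^k. \tag{3}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(a) The map $x(\cdot)$ is Lipschitz on $Y$. The function $G$ is convex on $Y$, with $L$-Lipschitz gradient $\nabla G(y)=-c(x(y))$.*

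*(b) The map $\Phi$ is 2-Lipschitz. Its zeros are the points $z=y-\nabla G(y)/L$ with $y$ dual optimal, and then $P_Yz=y$.*

*(c) For every $z$, the points $y=P_Yz$ and $x=x(y)$ satisfy*

$$\operatorname{viol}(x)\le\sqrt2L\|\Phi(z)\|,\qquad -LR\|\Phi(z)\|\le f(x)-f^*\le L\|y\|\,\|\Phi(z)\|. \tag{4}$$

*Proof.* Part (a) is essentially [1, Proposition 1]. Adding the strong convexity inequalities for (2) at $y$ and $y'$ gives

$$\mu_f\|x_i(y)-x_i(y')\|^2\le\langle y-y',\,c_i(x_i(y'))-c_i(x_i(y))\rangle .$$

Since $c_i$ is $\sqrt{\mu_fl_i}$-Lipschitz, $x_i(\cdot)$ is $\sqrt{l_i/\mu_f}$-Lipschitz and $c_i(x_i(\cdot))$ is $l_i$-Lipschitz. The function $G$ is a maximum of affine functions, and $-c(x(y))$ is a continuous selection of its subgradients, hence its gradient.

For (b), both $z-P_Yz$ and $\nabla G(P_Yz)/L$ are 1-Lipschitz in $z$. Moreover, $y$ is dual optimal exactly when $y=P_Y(y-\nabla G(y)/L)$.

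For (c), definition (3) and the form of $Y$ give

$$c(x)=L(z-y)-L\Phi(z),\qquad z-y\in Y^\circ,\qquad\langle y,z-y\rangle=0. \tag{5}$$

This proves the bound on the violation. Also,

$$f(x)+\langle y,c(x)\rangle\le f^*\le f(x)+\langle y^*,c(x)\rangle .$$

Substituting (5) and using $\langle y^*,z-y\rangle\le0$ proves the other two bounds. ∎

### B. Superlinear Distributed Algorithm

To *query* a common point $z$, the agents solve (2) at $P_Yz$ and sum their constraint values. After $\tau$ rounds, all of them know $\nabla G(P_Yz)$ and $\Phi(z)$. They perform the remaining computations identically, and decisions $x_i$ are never transmitted.

The first query is $z=0$. It determines

$$z^{(0)}=P_{Y^\circ}\big(c(x(0))/L\big),\qquad \rho=\|\Phi(z^{(0)})\|=\operatorname{dist}(c(x(0)),Y^\circ)/L,$$

because $P_Yz^{(0)}=0$. Since $c(x(y^*))\in Y^\circ$, Proposition 1(a) gives $\rho\le R$. If $\rho=0$, or if a query finds a zero of $\Phi$, the corresponding response is $x^*$ and is reported from then on. We disregard this case below.

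Define the *merit* of a point by

$$\psi(z)=(1+\|P_Yz\|/\rho)\,\|\Phi(z)\| .$$

The *incumbent* is the queried point of least merit so far. Two processes share the queries.

**The safeguard.** Let $H$ be convex with $2L$-Lipschitz gradient on $Y$, and let $v\in Y$. Starting from $y_0=\hat y_0=v$, with $\alpha_r=2/(r+1)$, iterate

$$\tilde y_r=(1-\alpha_r)\hat y_{r-1}+\alpha_ry_{r-1},\quad y_r=P_Y\big(y_{r-1}-\tfrac r{4L}\nabla H(\tilde y_r)\big),\quad \hat y_r=(1-\alpha_r)\hat y_{r-1}+\alpha_ry_r .$$

This accelerated gradient method evaluates gradients only in $Y$. For a minimizer $v^*$ of $H$ over $Y$, it satisfies [21, Section 3.3]

$$H(\hat y_T)-H(v^*)\le4L\|v-v^*\|^2/T^2. \tag{6}$$

The safeguard performs runs $S=1,2,\dots$. Run $S$ starts from $H_0=G$ and $v_0=0$. For $a=1,\dots,S$, it sets

$$\sigma_a=4^{a-1-S}L,\qquad H_a=H_{a-1}+\tfrac{\sigma_a}2\|\cdot-v_{a-1}\|^2,$$

and obtains $v_a$ by $24\sqrt{L/\sigma_a}$ accelerated steps on $H_a$ from $v_{a-1}$. Finally it queries $v_S$ and then its *result* $z^{(S)}=v_S-\nabla G(v_S)/L$.

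**Proposition 2.** *Runs $1,\dots,S$ together use at most $96\cdot2^S$ queries. For every $S\ge0$,*

$$\|\Phi(z^{(S)})\|\le14\cdot4^{-S}R,\qquad\|P_Yz^{(S)}\|\le4R. \tag{7}$$

*Proof.* Run $S$ uses $48(2^S-1)+2$ queries, which gives the count. The case $S=0$ of (7) was shown above, so let $S\ge1$.

Let $v_a^*$ minimize $H_a$ over $Y$, with $v_0^*=y^*$. Adding $H_a(v_a^*)\le H_a(v_{a-1}^*)$ and $H_{a-1}(v_{a-1}^*)\le H_{a-1}(v_a^*)$ gives

$$\|v_{a-1}-v_a^*\|\le\|v_{a-1}-v_{a-1}^*\| .$$

Since $\sum_a\sigma_a\le L$, bound (6) applies to $H_a$. With strong convexity it yields $\|v_a-v_a^*\|\le\frac18\|v_{a-1}-v_a^*\|$. Hence $\|v_a-v_a^*\|\le8^{-a}R$ and $\|v_a-v_{a-1}\|\le9\cdot8^{-a}R$. Backward induction then gives $\|v_a-v_S^*\|\le2\cdot8^{-a}R$ for $0\le a\le S$.

Put $z^\circ=v_S^*-\nabla H_S(v_S^*)/L$, so that $P_Yz^\circ=v_S^*$. Then

$$\|\Phi(z^\circ)\|=\frac1L\Big\|\sum_{a=1}^S\sigma_a(v_S^*-v_{a-1})\Big\|\le4\cdot4^{-S}R,$$

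$$\|z^{(S)}-z^\circ\|\le2\|v_S-v_S^*\|+\|\Phi(z^\circ)\|\le5\cdot4^{-S}R .$$

Now (7) follows because $\Phi$ is 2-Lipschitz and $\|v_S^*\|\le2R$. ∎

**The Newton process.** The agents share one random vector $\omega$, uniform on $[0,1)^k$. For an integer $j$, let $\Lambda_j=\omega+2^{-j}\mathbb Z^k$, and let $[z]_j$ be a point of $\Lambda_j$ nearest to $z$. The process runs in epochs $s=1,2,\dots$, with the nondecreasing parameters

$$\ell_s=\lceil\log_2(s+1)\rceil,\qquad q_s=\max\{1,\lfloor\ell_s/2-\sqrt{\ell_s}\rfloor\}.$$

Let $z$ be the incumbent at the start of epoch $s$, and put $j=j_s=\lfloor\log_2(1/\psi(z))\rfloor$. The epoch has three parts.

- **N1.** Query the $2k$ points $z\pm\ell_s2^{-j}e_a$. If a convex combination of their $\Phi$-values is zero, each agent stores the same combination of its responses as $\bar x_i$.
- **N2.** Query $w_0=[z]_j$ and the $k$ points $w_0+2^{-j}e_a$. Form the matrix $J$ with columns $2^j(\Phi(w_0+2^{-j}e_a)-\Phi(w_0))$.
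- **N3.** For $r=1,\dots,\ell_s$, query
$$w_r=\big[w_{r-1}-J^\dagger\Phi(w_{r-1})\big]_{j+rq_s}. \tag{8}$$

The analysis controls the linearization error of $\Phi$ only in mean square. Rounding to a randomly shifted lattice transfers that control to the points actually queried.

**Algorithm 1.**

1. Share $L$ and $\omega$, and make query $t=1$ at $z=0$.
2. For $t=2,3,\dots$, give query $t$ to the safeguard if $t$ is even and the incumbent has merit above $\rho4^{-t}$. Otherwise give it to the Newton process. Each process resumes where it paused.
3. After query $t$, report the response at the incumbent if its merit is at most $\rho2^{-t}$. Otherwise report the response at the latest safeguard result $z^{(S)}$, $S\ge0$.

Let $x_N$ be the reported point after $N$ rounds, that is, after $\lfloor N/\tau\rfloor$ queries. It solves (2) at a single multiplier, so it is non-ergodic in the sense of [1]. Let $\bar x_N$ be the latest point stored in N1, or $x_N$ if none has been stored. The algorithm needs neither the horizon nor $R$.

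## IV. Convergence Analysis

We first show that, for almost every $u$, the linearization errors of $\Phi$ around its zero are square summable over dyadic scales. Over $t$ steps they are then typically of size $t^{-1/2}$ or less, up to logarithms, which leads to a total contraction of about $t^{-t/2}$.

### A. Regularity for Almost Every Right-Hand Side

We use two standard facts about a Lipschitz map $\Psi:\mathbb R^k\to\mathbb R^k$ [22, Chapter 3]. It is differentiable almost everywhere. By the area formula, the measure of $\Psi(Z)$ is at most $\int_Z|\det\Psi'|$ for every measurable set $Z$.

**Proposition 3.** *Let $\Psi:\mathbb R^k\to\mathbb R^k$ be Lipschitz. At almost every $z$, it is differentiable and there are matrices $A_j\to\Psi'(z)$ such that, for every $K>0$,*

$$\sum_{j\ge0}\Big(\|A_{j+1}-A_j\|^2+\int_{\|v\|\le K}\|E_j(z,v)\|^2\,dv\Big)<\infty, \tag{9}$$

*where $E_j(z,v)=2^j\big(\Psi(z+2^{-j}v)-\Psi(z)\big)-A_jv$.*

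*Proof.* The assertion is local, so after multiplying by a smooth cutoff we may assume that $\Psi$ has compact support. Let $A_j(z)=\mathbb E\,\Psi'(z+2^{-j}\eta)$, with $\eta$ standard Gaussian. Then $A_j(z)\to\Psi'(z)$ at every Lebesgue point of $\Psi'$.

Fix an integer $K$. For a frequency $\zeta$, put $\theta_j=2^{-j}\|\zeta\|$. The Fourier transform of $E_j(\cdot,v)$ is $\hat\Psi(\zeta)$ times

$$2^j\big(e^{\mathrm i2^{-j}\langle v,\zeta\rangle}-1\big)-\mathrm i\langle v,\zeta\rangle e^{-\theta_j^2/2}.$$

For $\|v\|\le K$, this factor has modulus at most $C_K\|\zeta\|\min\{\theta_j,\theta_j^{-1}\}$. This follows from Taylor's formula when $\theta_j\le1$, and from the triangle inequality when $\theta_j>1$. The transform of $A_{j+1}-A_j$ has Frobenius norm

$$\|\hat\Psi(\zeta)\|\,\|\zeta\|\,\big|e^{-\theta_j^2/8}-e^{-\theta_j^2/2}\big|,$$

so it obeys a bound of the same form.

We have $\sum_j\min\{\theta_j,\theta_j^{-1}\}^2\le3$. By Plancherel's theorem, the integral over $z$ of the series (9) is therefore at most a constant times $\int\|\zeta\|^2\|\hat\Psi(\zeta)\|^2d\zeta$. This is finite because $\Psi'\in L^2$. So the series converges for almost every $z$, simultaneously for all integers $K$. ∎

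**Proposition 4.** *For almost every $u\in\mathcal U$, the map $\Phi$ has a unique zero $z^*$, the conclusion of Proposition 3 holds for $\Phi$ at $z^*$, and $A=\Phi'(z^*)$ is invertible. Moreover,*

$$\|z-z^*\|\le2\|A^{-1}\|\,\|\Phi(z)\|$$

*whenever $\|\Phi(z)\|$ is sufficiently small.*

*Proof.* The responses (2) do not depend on $u$. Thus $\Phi=\Psi+u/L$ for a Lipschitz map $\Psi$ independent of $u$. Let $Z$ be the set where Proposition 3 fails for $\Psi$ or $\det\Psi'=0$. By the area formula, $\Psi(Z)$ is a null set. Take any $u\in\mathcal U$ with $-u/L\notin\Psi(Z)$.

A zero $z^*$ exists by Proposition 1(b), and it lies outside $Z$. Its Jacobian is invertible, so it is an isolated zero. The dual solution set is convex and, by Proposition 1(b), homeomorphic to the zero set. Hence both sets are singletons.

Fix $\eta>0$. Since $y^*$ is the unique dual solution, compactness and convexity give $\gamma>0$ such that

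$$G(y)-G(y^*)\ge\gamma\|y-y^*\|\quad\text{for all }y\in Y\text{ with }\|y-y^*\|\ge\eta .$$

For $y=P_Yz$ we have $\langle z-y,y-y^*\rangle\ge0$, and so

$$G(y)-G(y^*)\le\langle\nabla G(y),y-y^*\rangle\le L\|\Phi(z)\|\,\|y-y^*\| .$$

Thus $\|\Phi(z)\|<\gamma/L$ forces $\|y-y^*\|<\eta$. Consequently $\Phi(z)\to0$ implies $y\to y^*$, and then $z=y-\nabla G(y)/L+\Phi(z)\to z^*$. The last claim now follows from $\Phi(z)=A(z-z^*)+o(\|z-z^*\|)$. ∎

### B. Convergence Rate

**Theorem 1.** *Consider Algorithm 1 under Assumptions 1 and 2.*

*(i) There is an absolute constant $C$ such that, for every $u\in\mathcal U$, every $\omega$ and every $N\ge\tau$,*

$$\operatorname{viol}(x_N)\le\frac{C\tau^2LR}{N^2},\qquad|f(x_N)-f^*|\le\frac{C\tau^2LR^2}{N^2}. \tag{10}$$

*(ii) For almost every $u\in\mathcal U$, with probability one, as $N\to\infty$,*

$$\|x_N-x^*\|+|f(x_N)-f^*|+\operatorname{viol}(x_N)\le N^{-(1-o(1))N/(2\tau)}. \tag{11}$$

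*In addition, $\bar x_N$ is exactly feasible for all large $N$, and*

$$0\le f(\bar x_N)-f^*\le N^{-(1-o(1))N/\tau}. \tag{12}$$

*The $o(1)$ terms may depend on the instance and on $\omega$.*

*Proof.* Let $\psi_t$ be the merit of the incumbent after query $t$. This sequence is nonincreasing.

*Step 1: proof of (i).* Let $t=\lfloor N/\tau\rfloor\ge N/(2\tau)$. If $\psi_t\le\rho2^{-t}$, the incumbent satisfies $\|\Phi(z)\|\le R2^{-t}$ and $\|P_Yz\|\,\|\Phi(z)\|\le R^22^{-t}$. Then (4) gives (10).

Otherwise the merit exceeded $\rho4^{-t'}$ before every even query $t'\in[t/2,t]$, so all these queries went to the safeguard. For $t\ge2$ there are at least $t/5$ of them. By Proposition 2, the latest result has $2^S>t/960$, which also holds when $t=1$. Now (7) and (4) give (10).

*Step 2: errors on the lattices.* Fix $u$ as in Proposition 4. There is $\kappa\ge1$ such that $\|z-z^*\|\le\kappa\psi(z)$ whenever $\psi(z)$ is small, and $\psi(z)\le\kappa\|z-z^*\|$ whenever $\|z-z^*\|\le1$. Put $K=\kappa+\sqrt k+1$. For $j\ge0$, define

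$$\beta_j=\|A_{j+1}-A_j\|+\max_{w\in\Lambda_j,\ \|w-z^*\|\le K2^{-j}}2^j\|\Phi(w)-A_j(w-z^*)\| .$$

The set $2^j(\Lambda_j-z^*)$ is a uniformly shifted copy of $\mathbb Z^k$. The expected sum of a nonnegative function over this set equals the integral of the function. Bounding the squared maximum by the sum of squares and using (9), we obtain $\mathbb E\sum_j\beta_j^2<\infty$. Hence, with probability one,

$$\sum_{j\ge0}\beta_j^2<\infty. \tag{13}$$

Fix such an $\omega$. The rest of the proof is deterministic.

*Step 3: one Newton step.* We have $\psi_t\to0$. If the safeguard receives infinitely many queries, this follows from (7), and otherwise it follows from the scheduling rule. The Newton process receives every odd query after the first, so there are infinitely many epochs and $j_s\to\infty$.

Consider a sufficiently late epoch, with $j=j_s$. Its starting point satisfies $\|z-z^*\|\le\kappa2^{-j}$. All points queried in N2 therefore lie in $\Lambda_j$ within distance $K2^{-j}$ of $z^*$, which gives

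$$\|J-A_j\|\le2\sqrt k\,\beta_j .$$

In particular $J\to A$, so eventually $J$ is invertible and $\|J^{-1}\|\le2\|A^{-1}\|$.

Let $\nu\ge j$, and let $w\in\Lambda_\nu$ satisfy $\|w-z^*\|\le K2^{-\nu}$. We have

$$w-J^{-1}\Phi(w)-z^*=J^{-1}\big[(J-A_\nu)(w-z^*)-\big(\Phi(w)-A_\nu(w-z^*)\big)\big]$$

and $\|J-A_\nu\|\le2\sqrt k\beta_j+\sum_{a=j}^{\nu-1}\beta_a$. With $C_1=2\|A^{-1}\|K(2\sqrt k+1)$, it follows that

$$\|w-J^{-1}\Phi(w)-z^*\|\le C_12^{-\nu}\sum_{a=j}^{\nu}\beta_a. \tag{14}$$

Taking $w=w_0$ and $\nu=j$, and adding the rounding error, we get

$$\psi(w_1)\le\kappa\big(C_1\beta_j+\sqrt k\,2^{-q_s}\big)2^{-j}\le2^{-j-1}$$

for large $s$. Thus there is $s_0$ such that these estimates hold and $j_{s+1}\ge j_s+1$ for all $s\ge s_0$.

*Step 4: almost all epochs make full progress.* Put

$$W_s=\sum_{a=j_s}^{j_s+\ell_sq_s-1}\beta_a,$$

and call an epoch $s\ge s_0$ *good* if $C_1W_s\le2^{-q_s}$. In a good epoch, (8), (14) and induction on $r$ give

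$$\|w_r-z^*\|\le(1+\sqrt k/2)\,2^{-j_s-rq_s}\le K2^{-j_s-rq_s},\qquad1\le r\le\ell_s .$$

Consequently $j_{s+1}\ge j_s+\ell_sq_s-\lceil\log_2(\kappa K)\rceil$.

Now consider the epochs $s_0\le s\le T$. Each $W_s$ has at most $\ell_Tq_T$ terms. Because $j_s$ is strictly increasing, each $\beta_a$ occurs in at most $\ell_Tq_T$ of these sums. By the Cauchy–Schwarz inequality,

$$\sum_{s=s_0}^TW_s^2\le(\ell_Tq_T)^2\sum_a\beta_a^2 .$$

An epoch in this range that is not good has $W_s>2^{-q_T}/C_1$. By (13), the number of such epochs is

$$O\big(4^{q_T}\ell_T^4\big)=O\big(T\,4^{-\sqrt{\ell_T}}\,\ell_T^4\big)=o(T).$$

Uniformly for $T/\log_2T\le s\le T$, we have $\ell_sq_s=(\frac12-o(1))(\log_2T)^2$. Summing over the good epochs in this range yields

$$j_{T+1}\ge(\tfrac12-o(1))\,T(\log_2T)^2. \tag{15}$$

*Step 5: proof of (11).* The first $T$ epochs use $\sum_{s\le T}(3k+1+\ell_s)=(1+o(1))T\log_2T$ queries. Suppose that the Newton process has received $t'$ queries and is in epoch $s$. Then (15) gives

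$$j_s\ge j_{s-1}\ge(\tfrac12-o(1))\,t'\log_2t'. \tag{16}$$

After $t$ queries in total, $t'\ge t/2-1$. So $\psi_t\le2^{-j_s}$ decays faster than any geometric sequence, and the safeguard receives only finitely many queries. Therefore $t'=t-O(1)$ and

$$\psi_t\le t^{-(1/2-o(1))t}.$$

For large $t$, the reported point is the response at the incumbent $z$, and $\|P_Yz-y^*\|\le\kappa\psi_t$. Proposition 1(a),(c), with $t=\lfloor N/\tau\rfloor$, now gives (11).

*Step 6: proof of (12).* In epoch $s$, put $\delta=\ell_s2^{-j_s}$. Then $\delta\to0$ and $\|z-z^*\|/\delta\le\kappa/\ell_s\to0$. By differentiability at $z^*$,

$$\Phi(z\pm\delta e_a)/\delta\to\pm Ae_a .$$

The convex hull of these limits contains a ball about the origin. Hence the test in N1 succeeds in every late epoch.

Denote the points of N1 by $z_a$ and the weights by $\pi_a$, for $1\le a\le2k$. Put $y_a=P_Yz_a$. By (5),

$$\sum_a\pi_a\,c(x(y_a))=L\sum_a\pi_a(z_a-y_a)\in Y^\circ. \tag{17}$$

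Since $c_{\rm E}$ is affine and $c_{\rm I}$ is convex, $\bar x=\sum_a\pi_ax(y_a)$ is feasible.

On each inequality coordinate where $y^*$ is positive, so is $z^*$, and eventually so is every $z_a$. Thus $\langle y^*,z_a-y_a\rangle=0$, and the vector (17) is orthogonal to $y^*$. Moreover,

$$f(x(y_a))+\langle y^*,c(x(y_a))\rangle-f^*=G(y^*)-G(y_a)-\langle\nabla G(y_a),y^*-y_a\rangle\le\tfrac L2\|y_a-y^*\|^2 .$$

For large $s$ we have $\|y_a-y^*\|\le2\delta$. Averaging with the weights $\pi_a$ gives $f(\bar x)-f^*\le2L\ell_s^24^{-j_s}$. The point $\bar x_N$ comes from the current or the previous epoch, so (16) proves (12). ∎

Part (ii) needs the safeguard only to drive the merit to zero. Its queries could therefore be shared with another method, such as a cutting-plane method, without affecting (11) or (12).

## V. A Worst-Case Example

In place of simulations, we analyze a two-generator dispatch problem which shows that (11) and (12) are sharp.

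A *black-box algorithm* knows the graph and all data except the costs. It learns about $f_i$ only through the local solves of agent $i$, at most one per round, each returning $x_i(y)$ and $f_i(x_i(y))$. Its computations, shared randomness and messages between neighbors are unrestricted apart from measurability. After round $N$, agent $i$ announces some $x_{i,N}\in X_i$. Algorithm 1, with either output, is of this type, as is the algorithm of [1].

**Theorem 2.** *Fix a connected graph of diameter $D\ge1$ and a black-box algorithm. There is an instance satisfying Assumption 1, with $p=d=1$, $m=0$ and $\mathcal U=(0,2)$, such that for almost every $u\in\mathcal U$, with probability one,*

$$\|x_N-x^*\|\ge N^{-(1+o(1))N/(2D)},\qquad|f(x_N)-f^*|+\operatorname{viol}(x_N)\ge N^{-(1+o(1))N/D}. \tag{18}$$

*Proof.* We draw the costs at random, and draw $u$ independently and uniformly from $(0,2)$. By Fubini's theorem, it suffices to prove (18) almost surely.

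*Step 1: the costs.* Let $\chi$ be the continuous 1-periodic function with $\chi(0)=0$, slope $1$ on $[0,\frac14]\cup[\frac34,1]$, and slope $-1$ on $[\frac14,\frac34]$. Its integral over a period is zero. For $j\ge1$, put

$$\lambda_j=\ln(j+8),\quad\gamma_j=\frac1{\sqrt j\,\lambda_j},\quad M_j=4\lceil\sqrt j\,\lambda_j^6\rceil,\quad r_1=1,\quad r_{j+1}=\frac{r_j}{M_j}.$$

Note that $\gamma_j\le\frac12$ and $\sum_j\gamma_j^2<\infty$. Partition $[0,1]$ into *level-$j$ cells* of length $r_j$.

Label two agents at distance $D$ as 1 and 2. For $i=1,2$ and each cell $I$, draw $\xi_{i,I}$ independently and uniformly from $[-1,1]$. Start from $S_i^1(v)=v$. On a level-$j$ cell $I$, where $S_i^j$ is affine with slope $\sigma$, set

$$a_{i,I}=\tfrac12-|\sigma-1|,\qquad S_i^{j+1}(v)=S_i^j(v)+\gamma_j\,a_{i,I}\,\xi_{i,I}\,r_j\,\chi(v/r_j). \tag{19}$$

By induction, $S_i^{j+1}$ is affine on level-$(j+1)$ cells, with slopes in $(\frac12,\frac32)$. The functions converge uniformly to an increasing bijection $S_i$ of $[0,1]$, with difference quotients in $[\frac12,\frac32]$ and $|S_i-S_i^{j+1}|\le r_{j+1}$.

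For $i=1,2$, take $X_i=[0,1]$ and $f_i(x)=\int_0^xS_i^{-1}$, which is $\frac23$-strongly convex. For the other agents take $X_i=\{0\}$ and $f_i=0$. The constraint is $\sum_ix_i=u$. At the price $v=-y\in[0,1]$, a local solve of agent $i\le2$ returns

$$S_i(v)\qquad\text{and}\qquad vS_i(v)-\int_0^vS_i. \tag{20}$$

A price outside $[0,1]$ returns the same answer as the nearer endpoint.

*Step 2: the optimal price.* The optimal price $v^*$ solves $S_1(v^*)+S_2(v^*)=u$. Given the costs, it has a density bounded by $\frac32$. Let $I_j$ be the level-$j$ cell containing it. The values of $S_i$ at the endpoints of level-$j$ cells involve only coefficients of levels below $j$. Hence $I_j$ is determined by $u$ and those coefficients.

We claim that $\inf_ja_{i,I_j}>0$ almost surely. Fix a point $v$ that is not a cell endpoint, and let $\sigma_j$ be the slope of $S_i^j$ at $v$. By (19),

$$\sigma_{j+1}-\tfrac12=(\sigma_j-\tfrac12)(1+\gamma_j\zeta_j),$$

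where the $\zeta_j$ are martingale differences with $|\zeta_j|\le1$. Since $\sum\gamma_j^2<\infty$, the series $\sum\gamma_j\zeta_j$ converges almost surely, and so does $\sum\ln(1+\gamma_j\zeta_j)$. Thus $\sigma_j-\frac12$ has a positive limit. The same argument applies to $\frac32-\sigma_j$. The bounded density of $v^*$ now gives the claim.

*Step 3: one level per block.* The *probes* of agent $i\le2$ in round $N$ are the price of its local solve and, for $N\ge2$, the price $S_i^{-1}(x_{i,N-1})$. The second probe is used only in the analysis.

Group the rounds into consecutive blocks of length $D$. Each of the two agents has at most $2D$ probes per block. These cannot depend on answers obtained by the other agent in the same block.

Let $n_j\in\mathbb N\cup\{\infty\}$ be the first block with a probe in the interior of $I_j$. The sequence $n_j$ is nondecreasing. Let $\mathcal B_j$ be the event that $n_{j+1}=n_j<\infty$ and $\min_ia_{i,I_j}\ge1/\lambda_j$. We show that

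$$\mathbb P(\mathcal B_j)\le(12+4D)\lambda_j^{-2}. \tag{21}$$

By the density bound, $|\chi(v^*/r_j)|<2\lambda_j^{-2}$ has probability at most $12\lambda_j^{-2}$. Outside that event, every $v\in I_{j+1}$ satisfies $|\chi(v/r_j)|\ge\lambda_j^{-2}$.

Fix a level-$j$ cell $I$. Condition on $u$, on the randomness of the algorithm, and on all coefficients except $\xi_{2,I'}$ for $I'\subseteq I$. These data determine whether $I_j=I$, and we suppose that this is so. They also determine $S_1$, $S_2^j$ and $a_{2,I}$. Since the omitted terms of (19) are supported in $I$ and have zero integral, they determine the answers (20) of agent 2 outside the interior of $I$ as well.

The conditioning data therefore determine $n_j$, all answers before block $n_j$, and all probes of agent 1 in block $n_j$. The coefficient $\xi_{2,I}$ remains uniform on $[-1,1]$.

Suppose that $a_{2,I}\ge1/\lambda_j$, and let $v\in I$ be one of these probes with $|\chi(v/r_j)|\ge\lambda_j^{-2}$. If $v\in I_{j+1}$, then $|S_1(v)+S_2(v)-u|\le3r_{j+1}$, and hence

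$$\big|S_1(v)+S_2^j(v)-u+\gamma_ja_{2,I}r_j\chi(v/r_j)\,\xi_{2,I}\big|\le4r_{j+1}.$$

This confines $\xi_{2,I}$ to a fixed interval of length at most $8\sqrt j\,\lambda_j^4/M_j\le2\lambda_j^{-2}$. Its conditional probability is at most $\lambda_j^{-2}$. A union bound over the probes of agent 1, and the symmetric argument for agent 2, prove (21).

*Step 4: the rate.* By (21), the series

$$\sum_{a\ge1}2^{-a}\,\#\{j\le2^a:\mathcal B_j\text{ occurs}\}$$

has finite expectation, because its $a$th term has expectation $O(a^{-2})$. So, almost surely, only $o(T)$ of the events $\mathcal B_1,\dots,\mathcal B_T$ occur. By Step 2, $\min_ia_{i,I_j}\ge1/\lambda_j$ for all large $j$. Therefore $n_T\ge(1-o(1))T$.

The density bound and the Borel–Cantelli lemma also show that, for all large $T$, the point $v^*$ is at distance at least $r_T/T^2$ from the endpoints of $I_T$.

Fix $\epsilon>0$ and put $T=\lceil(1+\epsilon)N/D\rceil$. The probe $S_1^{-1}(x_{1,N})$ belongs to block $\lceil(N+1)/D\rceil$, which precedes block $n_T$ for large $N$. It thus lies outside the interior of $I_T$, and

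$$|x_{1,N}-x_1^*|\ge\frac{r_T}{2T^2}.$$

We have $\ln(1/r_T)=\sum_{j<T}\ln M_j=(\frac12+o(1))T\ln T$. Since $\epsilon$ is arbitrary, the first bound in (18) follows.

The second bound follows from the first, because $|y^*|\le1$ and strong convexity gives $f(x)-f^*+y^*c(x)\ge\frac13\|x-x^*\|^2$ on $X$. ∎

When $\tau=D$, Theorem 2 matches the exponent of (11) for the distance to the solution, and that of (12) for the combined optimality and feasibility error. With one vector per link on an arbitrary graph, both exponents are optimal within a factor of two.

## VI. Conclusions

Under the assumptions of [1], one algorithm attains a non-ergodic $O(1/N^2)$ rate on every instance and converges superlinearly for almost every right-hand side. In the latter sense, the best optimality and feasibility error that a black-box method can guarantee on a graph of diameter $D$ is $N^{-(1+o(1))N/D}$.

The method assumes a fixed network, exact local solves and exact sums, and each agent works with a $(d+m)\times(d+m)$ matrix. We have not bounded the onset of the superlinear regime, and on the exceptional null set we claim only (10). A finite-time version of Theorem 1(ii) for right-hand sides with a bounded density remains to be established.
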